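# An Efficient Approximation Scheme for an Inventory Routing Problem with Planar Distances and Bounded Customer Autonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard single-vehicle inventory routing problem, with time-varying demands, inventory costs, and hard limits on the vehicle load, the customers' storage, and the supplier's stock. We assume that distances are Euclidean in the plane or come from a planar or minor-free network, and that no customer can last $g$ consecutive periods without a delivery. The classical constant-demand benchmark has $g\le3$. For the maximum-level policy, we give a deterministic algorithm that finds a feasible solution within a factor $1+\varepsilon$ of the optimum, in time $2^{(g/\varepsilon)^{O(1)}}$ times a fixed polynomial in the input size. The number of customers, the horizon, and the binary-encoded quantities are unrestricted. For the order-up-to-level policy, we obtain the same ratio in pseudopolynomial time for a fixed horizon. We also obtain it in polynomial time for any horizon and fixed $g$, if the load and stock limits may be exceeded by $\varepsilon$ times the vehicle capacity. When $g$ is unrestricted, the Euclidean problem has no polynomial-time approximation scheme unless P = NP.

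*Key words:* inventory routing problem; approximation scheme; hard capacities; planar networks; decomposition

## 1. Introduction

Much of the computational work on inventory routing problems (IRPs) concerns the model of Bertazzi et al. (2002) and Archetti et al. (2007); see Coelho et al. (2014) for a survey. In this model, one capacitated vehicle replenishes customers under the order-up-to-level (OU) or the maximum-level (ML) policy. Archetti et al. (2012) combined tabu search with integer programs that assign routes and customers to periods. They observed average errors below 0.1% on small Euclidean instances, although they proved that the assignment problems alone are NP-hard. We ask whether near-optimal solutions to instances of this kind can be guaranteed in polynomial time, for any number of customers and periods.

The known guarantees concern other models. Fukunaga et al. (2014) obtain constant ratios for nested periodic schedules, and Jiao and Ravi (2019) do so for star networks. For $n$ customers, $H$ periods, and an uncapacitated vehicle, Bosman and Olver (2020) improve on Nagarajan and Shi (2016) with a ratio of $O(\log\log\min\{n,H\})$ in any metric. Levi et al. (2026) report this as the best ratio known. Baller et al. (2020) study the complexity of IRPs on a point and on a half-line. We are not aware of an approximation scheme for the standard model, even in the plane with a fixed horizon.

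We give such a scheme for the ML policy (Theorem 1). It rests on two features of the benchmark instances: the distances are planar, and each customer needs a delivery at least once every $g$ periods. The scheme violates no constraint. This cannot be achieved by slightly shrinking the vehicle, because lowering its capacity by one unit can double the optimal cost.

Two obstacles must be overcome. First, the state passed from one part of the horizon to the next is a vector of $n$ inventories, and hard capacities prevent us from rounding it. We prove that, after $g$ periods in which every customer may be visited, only the *total* inventory matters (Lemma 2). Second, routing and assignment are coupled. We cut the network into short parts and assign deliveries by a linear program in which few parts are fractional. Traversing these parts completely makes the fractional deliveries feasible as they stand (Lemma 3).

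Several tools are borrowed. The reduction of the network is that of Klein (2006, 2008), and the shifting of cuts follows Baker (1994). Overlapping time blocks appear in Bienkowski et al. (2015). The count of fractional parts is the argument of Manne (1958). Maximizing inventory for a rounded budget comes from the lot-sizing scheme of van Hoesel and Wagelmans (2001).

We state the problem in §2 and present the scheme in §3. In §4 we treat the OU policy, and in §5 we show that the bound on $g$ cannot be dropped.

## 2. Problem Description

A supplier $0$ serves customers $1,\dots,n$ in periods $1,\dots,H$, using at most one route per period and a vehicle of capacity $C$. The supplier starts with $B_0$ units and produces $r_{0t}$ units in period $t$. Customer $i$ has storage capacity $U_i$, starts with $I_{i0}\le U_i$ units, and consumes $r_{it}$ units in period $t$. These quantities are nonnegative integers. The unit inventory costs $h_0,\dots,h_n$ are nonnegative rationals, and $N$ denotes the binary size of the input.

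The transportation costs $c_{ij}$ are either Euclidean distances between rational points of the plane, or shortest-path distances in an undirected network that excludes a fixed minor, such as a planar network. Constants and exponents may depend on the minor. Customers may share a location.

Let $X_i(t)$ be the total quantity delivered to $i$ up to and including period $t$. We write $X(t)$ for the vector of these quantities and $|X(t)|$ for their sum. Put $R_i(t)=\sum_{\tau\le t}r_{i\tau}$, $a_i(0)=b_i(0)=0$, and, for $t\ge1$,

$$a_i(t)=\max\{0,R_i(t)-I_{i0}\},\qquad b_i(t)=U_i-I_{i0}+R_i(t-1),\qquad P(t)=B_0+\sum_{\tau<t}r_{0\tau}.$$

The constraints of Archetti et al. (2012, §3.2.1) become

$$a(t)\le X(t)\le b(t),\tag{1}$$
$$X(t-1)\le X(t),\tag{2}$$
$$|X(t)|-|X(t-1)|\le C,\tag{3}$$
$$|X(t)|\le P(t).\tag{4}$$

Constraints (1) exclude stockout and overflow at the customers, and (3) bounds the load. Constraints (4) bound the load by the supplier's inventory $B_t=P(t)-|X(t-1)|$. A customer can receive a delivery only if the route of that period visits it. This defines the ML policy. The OU policy also requires

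$$X_i(t)\in\{X_i(t-1),\,b_i(t)\}.\tag{5}$$

The inventory left after period $t$ costs

$$\varphi_t(X)=h_0\big(P(t+1)-|X|\big)+\psi_t(X),\qquad\text{where }\ \psi_t(X)=\sum_i h_i\big(I_{i0}+X_i-R_i(t)\big).$$

Both terms are nonnegative under (1) and (4). If $K_t$ is the length of the route in period $t$, a solution costs $\varphi_0(0)+\sum_{t=1}^H\big(K_t+\varphi_t(X(t))\big)$. We consider feasible instances and denote the optimal cost by $z^*$.

We assume throughout that every customer needs at least one delivery, that is, $a_i(H)>0$. The *autonomy* of the instance is the least positive integer $g\le H$ such that

$$b_i(t)<a_i(t+g)\qquad\text{for all } i \text{ and all } 0\le t\le H-g.\tag{6}$$

In words, the initial inventory does not cover $g$ periods, and a tank filled in period $t$ does not last through period $t+g$. The value $g=H$ always satisfies (6). The benchmark generator has constant demands, $U_i\le3r_i$, and $I_{i0}=U_i-r_i$. It therefore gives $g\le3$ for every $n$ and every $H\ge3$. (We disregard its rounding of distances to integers.)

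Let $\mu$ be the length of a minimum spanning tree on $\{0,\dots,n\}$ with respect to $c$. By (6), the routes of any $g$ consecutive periods visit all customers. Hence, every feasible solution satisfies

$$\sum_tK_t\ \ge\ \lfloor H/g\rfloor\,\mu\ \ge\ \frac{H\mu}{2g}.\tag{7}$$

## 3. SAIR—An Approximation Scheme

We call the scheme SAIR (splicing approach to inventory routing). It is outlined in Algorithm 1, where $0<\varepsilon\le1$.

**Algorithm 1 (SAIR)**

1. Replace the network by a short network $G'$ of small treewidth (§3.1).
2. For each offset in $\{1,\dots,\lceil g^2/\varepsilon\rceil\}$:
   - cut the horizon into overlapping blocks (§3.2);
   - apply *Chain* (§3.4), which calls *Block* (§3.3), to choose a plan for each block;
   - splice consecutive plans (§3.2).
3. Map the routes of the cheapest solution back to the original network.

**Theorem 1.** *For the ML policy, with distances as in §2 and autonomy $g$, SAIR finds a feasible solution of cost at most $(1+17\varepsilon)z^*$ in time $2^{(g/\varepsilon)^{O(1)}}N^{O(1)}$.*

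### 3.1. Reduction of the Network

We use two results on networks that exclude a fixed minor.

- *Subset spanners* (Klein 2006 for planar networks; Cohen-Addad et al. 2020, Theorem 1). Given a set of terminals, one can find in polynomial time a subgraph that preserves their distances within a factor $1+\varepsilon$. Its length is at most $\varepsilon^{-O(1)}$ times that of a minimum Steiner tree.
- *Contraction decompositions* (Klein 2008 for planar networks; Demaine et al. 2011). For any $k\ge2$, the edges can be partitioned in polynomial time into $k$ sets such that contracting any one set leaves a graph of treewidth $O(k)$.

**Lemma 1.** *In time $2^{(g/\varepsilon)^{O(1)}}N^{O(1)}$, one can construct a network $G'$, with the supplier and the customers located at its vertices, and a tree decomposition of $G'$ of width $\omega=(g/\varepsilon)^{O(1)}$, such that:*

(a) *the total length $W$ of $G'$ is at most $\lambda\mu$, where $\lambda=\varepsilon^{-O(1)}$;*

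(b) *the distance between $i$ and $j$ in $G'$ is at most $(1+\varepsilon)c_{ij}$;*

(c) *every closed walk from the supplier in $G'$ can be converted into an original route that visits the same customers and is longer by at most $2\varepsilon\mu/g$.*

**Proof.** In the Euclidean case, first draw all segments between the given points and place a vertex at each crossing. Round each edge length up to a rational, by a factor of at most $1+\varepsilon/3$. This gives a planar network with $O(n^4)$ vertices.

Take a subset spanner with stretch $1+\varepsilon/3$ for the supplier and the customers. Its length is at most $\lambda\mu$ for some $\lambda=\varepsilon^{-O(1)}$, $\lambda\ge2$. Decompose it with $k=\lceil\lambda g/\varepsilon\rceil$ and contract the shortest set $F$, whose length is at most $\varepsilon\mu/g$. The result is $G'$, and (a) and (b) hold. A tree decomposition of width $O(k)$ can be found in time $2^{O(k)}N^{O(1)}$ (Cygan et al. 2015, Chapter 7).

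For (c), replace each contracted vertex on the walk by a spanning tree of its component of $F$. The walk leaves an even number of vertices of odd degree in each such component. We can therefore take each tree edge once or twice so that all degrees become even, and then follow an Euler tour. □

From now on we work in $G'$. By (7), mapping all routes back adds at most $2H\varepsilon\mu/g\le4\varepsilon z^*$. By (b), the optimal cost $z'$ in $G'$ is at most $(1+\varepsilon)z^*$. Also, $G'$ has a *full route*, visiting all customers, of length at most $4\mu$.

Fix an optimal solution in $G'$, with quantities $X^*$, and let $f_t^*=K_t+\varphi_t(X^*(t))$ be its cost in period $t$. We may take $X^*$ integer, because for fixed routes the ML quantities form a minimum-cost flow.

We represent a route by a vector of edge multiplicities in $\{0,1,2\}$ with even degree at every vertex. It *reaches* the vertices in the supplier's component of its support. Every closed walk from the supplier gives such a vector of no greater length that reaches the same vertices, and conversely.

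### 3.2. Blocks and Splicing

Let $\ell=\lceil g^2/\varepsilon\rceil$. For a given offset, let $m_1<\dots<m_q$ be the integers in $[1,H-g]$ that are congruent to it modulo $\ell$. Put $m_0=0$ and $m_{q+1}=H$. For $0\le k\le q$, *block* $k$ runs from time $m_k$ to time $\min\{m_{k+1}+g,H\}$, and its periods are those after $m_k$. A block has at most $\ell+g$ periods. Blocks $k-1$ and $k$ share the periods $m_k+1,\dots,m_k+g$, which we call a *buffer*.

A *plan* for a block consists of vectors $X(t)$ and routes. It satisfies (1) at time $m_k$ and all constraints of §2 in the periods of the block. The starting vector $X(m_k)$ is part of the plan. The cost of the plan is the sum of $K_t+\varphi_t(X(t))$ over these periods. Its *entry level* is $|X(m_k)|$, and its *exit level* is $|X(m_{k+1})|$.

The next lemma shows that consecutive plans can be joined whenever their levels are correctly ordered, however different their inventory vectors are.

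**Lemma 2.** *Let $e=m+g\le H$. Let $Y$ and $Z$ satisfy (1) for $m\le t\le e$ and (2)–(4) for $m<t\le e$. If $|Y(m)|\ge|Z(m)|$, one can find in polynomial time a sequence $X$ satisfying the same constraints, with $X(m)=Y(m)$, $X(e)=Z(e)$, and*

$$\varphi_t(X(t))\le\varphi_t(Y(t))+\varphi_t(Z(t))\qquad\text{for } m<t\le e.$$

**Proof.** By (6), $Y(m)\le b(m)\le a(e)\le Z(e)$. Define

$$\tilde Y_i(t)=\min\{Y_i(t),Z_i(e)\},\qquad s(t)=\max\{|\tilde Y(t)|,|Z(t)|\}.$$

Then $\tilde Y(m)=Y(m)$, $s(m)=|Y(m)|$, and $s(e)=|Z(e)|$. Both $|\tilde Y|$ and $|Z|$ increase by between $0$ and $C$ in each period and are bounded by $P(t)$. The same is therefore true of $s$. We construct $X$ with $|X(t)|=s(t)$.

For each $i$, cut the interval $(Y_i(m),Z_i(e)]$ into *lots* at all values $\tilde Y_i(t)$ and $Z_i(t)$. For a lot $(x,x']$, let $\alpha$ be the first period in $(m,e]$ with $\tilde Y_i(\alpha)\ge x'$, or $\alpha=e$ if there is none. Let $\beta$ be the first period in $(m,e]$ with $Z_i(\beta)\ge x'$. The *window* of the lot consists of the periods between $\alpha$ and $\beta$, inclusive.

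For $m\le u<v\le e$, let $J(u,v)$ be the total size of the lots whose windows lie in $(u,v]$. We claim that

$$J(u,v)\le s(v)-s(u).\tag{8}$$

Suppose first that $s(u)=|\tilde Y(u)|$, which includes the case $u=m$. A lot of customer $i$ counted in $J(u,v)$ has $\alpha\in(u,v]$. It therefore lies in $(\tilde Y_i(u),\tilde Y_i(v)]$ if $v<e$, and in $(\tilde Y_i(u),Z_i(e)]$ if $v=e$. Summing over $i$ gives (8).

Otherwise, $u>m$ and $s(u)=|Z(u)|$. A counted lot has $\beta\in(u,v]$, so it lies in $(Z_i(u),Z_i(v)]$. Again, (8) follows.

Give period $t$ the capacity $s(t)-s(t-1)$. The union of any set of windows is a disjoint union of maximal intervals, each window lying in one of them. Thus, (8) is Hall's condition for the transportation problem that distributes each lot over its window. The total size of the lots is $s(e)-s(m)$, so a solution of this problem fills every period exactly.

Let $X_i(t)$ be $Y_i(m)$ plus the quantity of the lots of $i$ assigned to periods up to $t$. Then (2)–(4) hold, and $X(e)=Z(e)$. Let $m<t<e$. Every lot below $\min\{Y_i(t),Z_i(t)\}$ has $\alpha,\beta\le t$, and every lot above $\max\{Y_i(t),Z_i(t)\}$ has $\alpha,\beta>t$. Hence, $X_i(t)$ lies between $Y_i(t)$ and $Z_i(t)$.

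This proves (1), and it gives $\psi_t(X(t))\le\psi_t(Y(t))+\psi_t(Z(t))$. Finally, $|X(t)|\ge|Z(t)|$, so the supplier holds no more under $X$ than under $Z$. □

A *chain* is a sequence of plans for consecutive blocks in which each entry level is at most the preceding exit level. Given a chain for all blocks, we follow its plans outside the buffers. In each buffer we apply Lemma 2 and use the full route. If $\mathcal B$ is the set of buffer periods, we obtain a feasible solution of cost at most

$$\varphi_0(0)+(\text{cost of the chain})+4\mu|\mathcal B|.\tag{9}$$

### 3.3. The Block Problem

**Lemma 3.** *Given a block with $D$ periods and integers $\sigma,\sigma'$, a procedure Block runs in time $2^{(gD/\varepsilon)^{O(1)}}N^{O(1)}$ and either fails or returns a plan with entry level at most $\sigma$ and exit level at least $\sigma'$. If some such plan has integer quantities and cost $z$, it returns one of cost at most $z+\varepsilon\mu/(2g)$.*

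**Proof.** *Parts.* Let $p=\lceil32g\lambda D(D+1)/\varepsilon\rceil$. The weight of a vertex is the total length of its incident edges, so the weights add up to $2W$. Root the tree decomposition and start with $S=\emptyset$. While the remaining vertices weigh more than $2W/p$, take a lowest bag such that the remaining vertices in and below it weigh more than $2W/p$. Add the bag to $S$ and remove those vertices. This happens at most $p$ times. Finally, add the supplier to $S$.

Then $|S|\le p(\omega+1)+1$, and every component of $G'-S$ weighs at most $2W/p$. Group the components greedily into at most $p+1$ *parts* $V_1,V_2,\dots$, each of weight at most $4W/p$. The set $E_j$ of edges with an end in $V_j$ has length at most $4W/p$. Let part $0$ consist of $V_0=S$ and the set $E_0$ of edges inside $S$. The sets $E_j$ partition the edges.

*Patterns.* For $j\ge1$, consider a vector in $\{0,1,2\}^{E_j}$ with even degrees on $V_j$. Its *signature* records the degree parities on $S$ and which vertices of $S$ it connects. A *pattern* specifies, for each period, a vector on $E_0$ and a signature for every other part, such that the total degree at each vertex of $S$ is even. There are $2^{(Dp\omega)^{O(1)}}$ patterns. We try all of them and keep the cheapest result.

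Fix a pattern. Any choice of vectors with the prescribed signatures forms a route. The set $S_t$ of vertices of $S$ reached in period $t$ depends only on the pattern. A vertex of $V_j$ is reached if and only if the vector on $E_j$ connects it to $S_t$. The parts can therefore be routed independently.

*The linear program.* An *option* for part $j$ consists of:

- a vector on $E_j$ for each period, as prescribed by the pattern;
- for each customer in $V_j$, an integer sequence $X_i$ that satisfies (1) and (2) and increases only when that customer is reached.

Its cost is the length of its vectors plus $\sum_t\sum_i(h_i-h_0)X_i(t)$. Up to a known constant, the cost of a plan is the sum of the costs of its options.

Give each option a nonnegative weight, with the weights of each part adding up to one. Minimize the weighted cost, subject to (3), (4), and the two level constraints for the weighted average of the quantities. The integer plan in the statement is a feasible solution of this program for its own pattern.

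The program has one row per part and $2D+2$ further rows. By the equivalence of separation and optimization (Grötschel et al. 1988, Chapter 6), applied to the dual, we can find a basic optimal solution or detect infeasibility. This takes polynomially many calls to a routine that minimizes, over the options of one part, a linear function of the edge multiplicities and the quantities.

*Pricing.* For each customer and each of the $2^D$ sets of periods, compute the cheapest sequence that increases only in those periods. This is a linear program with integer difference constraints, so it has an integer optimum if it is feasible. This settles part $0$.

For $j\ge1$, add $S$ to every bag and run the usual dynamic program over the tree decomposition, restricted to $V_j\cup S$ and $E_j$. For each period, a state records the degree parities of the bag vertices, their partition into connected classes, and a label *reached* or *not reached* on each. The vertices of $S$ are labeled according to $S_t$. An edge may be used in a period only if its ends have the same label in that period.

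When a vertex leaves the bag, its degree must be even in every period. In each period in which it is labeled reached, its class must contain another bag vertex. We then charge its customers the costs computed above for those periods. The signatures are checked at the root, whose bag is $S$. These rules ensure that a vertex is labeled reached exactly when it is connected to $S_t$. There are $2^{(Dp\omega)^{O(1)}}$ states per bag.

*Repair.* In a basic solution, at most $2D+2$ parts have more than one option of positive weight. In each such part with $j\ge1$, take the option of positive weight whose vectors have the least total length, and change every zero multiplicity on $E_j$ to two. In the other parts, the vectors are already determined. All degrees remain even. We deliver the weighted average of the quantities, which satisfies (1)–(4) and the level constraints.

Suppose that a customer receives a positive quantity in period $t$. Then some option of positive weight in its part reaches it. That option and the vectors chosen in the other parts form a route whose support is contained in that of the repaired route. The repaired route therefore reaches the customer.

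The cost of the plan exceeds the value of the linear program by at most

$$(2D+2)\cdot D\cdot2\cdot\frac{4W}{p}\ \le\ \frac{\varepsilon\mu}{2g}.\qquad\square$$

### 3.4. The Chain Procedure

Let $\Lambda$ be the least inventory cost subject to (1)–(4), which is the value of a linear program. Put $\theta=\Lambda+H\mu/(2g)$. By (7), and by traversing a doubled spanning tree in every period,

$$\theta\le z^*\le\Lambda+2H\mu\le4g\theta.$$

If $\theta=0$, the latter solution is optimal. Otherwise, let $\delta=\varepsilon\theta/H$, so that $\delta\ge\varepsilon\mu/(2g)$.

*Chain* fills a table of integers $L_k(j)$ for $0\le k\le q+1$ and $0\le j\le\lceil16gH/\varepsilon\rceil+2H$. With each defined entry it stores a chain for blocks $0,\dots,k-1$, of cost at most $j\delta$, whose last exit level is at least $L_k(j)$. Initially, only $L_0(0)=0$ is defined.

Consider a defined entry $L_k(j)$ with $k\le q$ and an index $j'>j$. Call an integer $\sigma'$ *accepted* if *Block*, applied to block $k$ with $\sigma=L_k(j)$ and $\sigma'$, returns a plan of cost at most $(j'-j)\delta$. By (4), $P(H)+1$ is not accepted. If $0$ is accepted, bisection finds an accepted $\sigma'$ such that $\sigma'+1$ is not accepted. We let $L_{k+1}(j')$ be the largest value found in this way over all $j$, and we store the corresponding extended chain. The output is the chain of the defined entry $L_{q+1}(j)$ with the least $j$.

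**Proof of Theorem 1.** There are polynomially many calls to *Block* in $N$ and $1/\varepsilon$, each with $D\le\ell+g$. This gives the running time. Feasibility was shown in §3.2.

Each period belongs to a buffer for at most $g$ of the $\ell$ offsets. Since $z'\le2z^*$ and $H\mu\le2gz^*$, some offset satisfies

$$\sum_{t\in\mathcal B}(f_t^*+4\mu)\le\frac g\ell\,(z'+4H\mu)\le10\varepsilon z^*.\tag{10}$$

Fix this offset, and let $z_k$ be the cost of the optimal solution restricted to block $k$. Define $j_0=0$ and $j_{k+1}=j_k+\lceil z_k/\delta\rceil+1$. These indices lie in the table, because $q+1\le H$ and $\sum_kz_k\le2z'\le16g\theta$.

We show by induction that $L_k(j_k)$ is defined and is at least $|X^*(m_k)|$. This holds for $k=0$. If it holds for $k$, the restriction of $X^*$ to block $k$ is an integer plan that meets the level constraints for $\sigma=L_k(j_k)$ and every $\sigma'\le|X^*(m_{k+1})|$. By Lemma 3, all these $\sigma'$ are accepted for $j'=j_{k+1}$. The value found by bisection has a successor that is not accepted, so it is at least $|X^*(m_{k+1})|$.

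The output chain thus costs at most $j_{q+1}\delta\le\sum_kz_k+2\varepsilon z^*$. Moreover,

$$\varphi_0(0)+\sum_kz_k=z'+\sum_{t\in\mathcal B}f_t^*.$$

By (9) and (10), the spliced solution costs at most $z'+12\varepsilon z^*\le(1+13\varepsilon)z^*$. Mapping the routes back adds at most $4\varepsilon z^*$. □

For a short horizon, the error can be made independent of the inventory costs.

**Corollary 1.** *Under the assumptions of Theorem 1, a feasible solution of cost at most $z^*+6\varepsilon K^*$ can be found in time $2^{(H/\varepsilon)^{O(1)}}N^{O(1)}$, where $K^*$ is the transportation cost of an optimal solution.*

**Proof.** Apply Lemma 3 to the whole horizon with $\sigma=\sigma'=0$. Passing to $G'$ adds at most $\varepsilon K^*$. By (7), *Block* adds at most $\varepsilon K^*$, and mapping back adds at most $4\varepsilon K^*$. □

Lemma 2 and *Chain* do not use the structure of the network. In any metric, polynomially many exact solutions of block problems with $O(g^2/\varepsilon)$ periods therefore give a feasible ML solution of cost $(1+O(\varepsilon))z^*$.

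## 4. The OU Policy

Under the OU policy, feasibility is NP-complete already for $H=2$. Given a partition instance $w_1,\dots,w_n$ with even sum, take $I_{i0}=r_{i1}=0$, $r_{i2}=U_i=w_i$, and $B_0=2C=\sum_iw_i$. Each customer must receive exactly $w_i$ in one of the two periods.

We must therefore allow either pseudopolynomial time or a small violation. Following Archetti et al. (2012), we call a solution *admissible* if it may violate (3) and (4) but no other constraint. In its cost, a negative supplier inventory counts as zero.

**Theorem 2.** *Consider a feasible instance under the OU policy, with distances as in §2 and autonomy $g$.*

(a) *A feasible solution of cost at most $(1+5\varepsilon)z^*$ can be found in time $2^{(H/\varepsilon)^{O(1)}}(C+1)^{O(H)}N^{O(1)}$.*

(b) *An admissible solution of cost at most $(1+23\varepsilon)z^*$ that violates each of the constraints (3) and (4) by at most $5\varepsilon C$ can be found in time $N^{(g/\varepsilon)^{O(1)}}$.*

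**Proof.** We work in $G'$, and $X^*$ now denotes an optimal OU solution there. Over a block of $D$ periods starting at time $m$, a customer has at most $(H+1)2^D$ sequences that satisfy (1) and (5) and start at a value $b_i(\tau)$ with $\tau\le m$. We run the dynamic program of Lemma 3 on all of $G'$, with $S$ containing only the supplier. Each customer chooses one of these sequences, compatible with the labels of its vertex.

For (a), use a single block and include in the state the partial sums over customers of $X_i(t)$, for every $t$. Each sum lies in $\{0,\dots,HC\}$. At the root, check (3) and (4). This solves the problem in $G'$ exactly, and mapping back gives the bound.

We now prove (b).

*Blocks.* Let $\rho=\lceil3g/\varepsilon\rceil$, $w=2g\rho$, and $\ell=\lceil gw/\varepsilon\rceil$. Form blocks as in §3.2, but with buffers of $w$ periods and with cuts in $[1,H-w-g]$. Put $X^*(t)=0$ for $t<0$. By (6),

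$$X^*(t-g)\le a(t)\quad\text{for } t\le H,\qquad b(t)\le X^*(t+g)\quad\text{for } t\le H-g.\tag{11}$$

Call customer $i$ *large* for the buffer $(m,m+w]$ if $b_i(m+w)-a_i(m)>\varepsilon C/w$. By (11), these differences add up to at most $(w+2g)C$. At most $w(w+2g)/\varepsilon$ customers are therefore large.

Try all offsets and all powers of two $Q\le2HC$, and keep the cheapest result. One choice satisfies $Q/2<|X^*(H)|\le Q$. Put $\gamma=\varepsilon Q/(2nH)$, so that $n\gamma\le\varepsilon C$. The *profile* of a sequence $X$ is

$$s(t)=\gamma\sum_i\lfloor X_i(t)/\gamma\rfloor.$$

In each block, we replace (3) and (4) by $s(t)-s(t-1)\le(1+\varepsilon)C$ and $s(t)\le P(t)$, and we require $s\le Q$. The restriction of $X^*$ meets these conditions for the right $Q$. Every plan that meets them has loads at most $(1+2\varepsilon)C$ and satisfies $|X(t)|\le P(t)+\varepsilon C$.

The *nominal cost* of a plan is its cost with $s(t)$ in place of $|X(t)|$ in the supplier's term. It is an upper bound on the true cost. By including the partial profile in the state, the dynamic program minimizes the nominal cost for any prescribed sequences of the large customers on the buffers of the block.

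There are $N^{(g/\varepsilon)^{O(1)}}$ such prescriptions per buffer. A shortest-path computation over the blocks therefore finds plans of minimum total nominal cost, subject to consecutive plans agreeing on the large customers at all times $m,\dots,m+w$ of their common buffer.

*Splicing.* Let $Y$ and $Z$ be consecutive plans with buffer $(m,m+w]$. For $0\le j<\rho$, put $t_j=m+2gj$. By (6), each customer $i$ has a first delivery under $Y$ in $(t_j,t_j+g]$, say in period $u$. Define

$$X_i^j(t)=\begin{cases}Y_i(t)&\text{if } t<u,\\ \max\{b_i(u),Z_i(t)\}&\text{if } t\ge u.\end{cases}$$

This sequence satisfies (1), (2), and (5), and it is at most $\max\{Y_i(t),Z_i(t)\}$. It equals $Y_i$ up to time $t_j$. By (6), it equals $Z_i$ from time $t_j+2g$ on. For a large customer, it equals both throughout.

Let $\bar X$ be the average of $X^0,\dots,X^{\rho-1}$. For each buffer period $t$, all but at most one of the $X^j$ coincide at times $t-1$ and $t$ with $Y$ or with $Z$. By (11), the remaining one has load at most $|b(t)|-|a(t-1)|\le3gC$ and total at most $|b(t)|\le P(t)+gC$. Hence, $\bar X$ has loads at most $(1+3\varepsilon)C$, and $|\bar X(t)|\le P(t)+2\varepsilon C$.

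Take a basic solution of the system

$$\pi_{ij}\ge0,\qquad\sum_j\pi_{ij}=1\ \ \text{for all } i,\qquad\sum_{i,j}\pi_{ij}X_i^j(t)=|\bar X(t)|\ \ \text{for } m<t\le m+w,$$

which is satisfied by $\pi_{ij}=1/\rho$. At most $w$ customers have more than one positive weight. Give every customer one of its sequences of positive weight. This changes each total by at most $w\cdot\varepsilon C/w=\varepsilon C$. With full routes in the buffers, the resulting solution is admissible and violates (3) and (4) by at most $5\varepsilon C$.

*Cost.* In a buffer period $t$, the customers' inventory cost is at most $\psi_t(Y(t))+\psi_t(Z(t))$. Let $B_\tau^*$ be the supplier's inventory in the optimal solution. By (4), it is at least the load of that solution in period $\tau$. By (11), our supplier's inventory cost in period $t$ is thus at most

$$h_0\big(P(t+1)-|X^*(t-g)|\big)\ \le\ \kappa_t:=h_0\sum_{\tau=\max\{1,\,t-g+1\}}^{t+1}B_\tau^*.$$

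Here $\sum_t\kappa_t\le(g+1)z'$. Likewise, $h_0|X^*(H)|\le z'$. For the right $Q$, the nominal costs of the restrictions of $X^*$ therefore exceed their true costs by at most $2Hh_0n\gamma=\varepsilon h_0Q\le4\varepsilon z^*$ in total.

Our solution in $G'$ consequently costs at most

$$z'+4\varepsilon z^*+\sum_{t\in\mathcal B}(f_t^*+4\mu+\kappa_t).$$

For some offset, the last sum is at most $(w/\ell)\cdot14gz^*\le14\varepsilon z^*$. Mapping back adds at most $4\varepsilon z^*$. □

## 5. Complexity Results

Theorems 1 and 2 are exponential in the autonomy or the horizon. We show that this dependence cannot be made polynomial unless P = NP. Nonner and Souza (2009) proved that joint replenishment with deadlines, an IRP on a tree, is APX-hard even with three demands per retailer. We use a reduction of the same kind and simulate the leaves of the tree by dense patches of points.

**Theorem 3.** *There is an $\varepsilon_0>0$ such that, when $g$ is unrestricted, it is NP-hard to approximate the IRP in the Euclidean plane within a factor $1+\varepsilon_0$. This holds for both policies, with zero inventory costs, $U_i=1$, and ample vehicle capacity and supply.*

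**Proof.** Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant greater than one (Alimonti and Kann 2000). Take a cubic graph with vertices $1,\dots,\nu$, with its $3\nu/2$ edges numbered from $0$, and with minimum cover size $\tau\ge\nu/2$. Put $H=2\nu+1$.

A *customer with window $[t,t']$* has $U_i=1$ and a unit demand in period $t'$. If $t=1$, it starts empty. Otherwise, it starts full and also has a unit demand in period $t-1$. Under either policy, it needs a visit in $[t,t']$, and one such visit is enough. We set $C=B_0=n$.

Let $k=\nu^2$ and $d=1/k^2$, and place the supplier at the origin. The *patch* of edge number $j$ consists of the points

$$\big(\tfrac12+(jk+x)d,\ yd\big),\qquad x,y\in\{0,\dots,k-1\}.$$

If this edge is $\{u,v\}$ with $u<v$, each point of the patch holds three customers, with windows $[1,2u]$, $[2u,2v]$, and $[2v,H]$. The point $(\frac12,0)$ also holds a customer with window $[t,t]$ for every odd $t$.

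Given a minimum cover, use routes in the odd periods and in period $2v$ for each $v$ in the cover. Serve the patch of $\{u,v\}$ in periods $2u$ and $H$ if $u$ is in the cover, and in periods $1$ and $2v$ otherwise. A round trip along the horizontal axis past all patches costs at most $1+3\nu/k$. Sweeping a patch from the axis adds at most $1+2/k$. Hence,

$$z^*\le(1+3/\nu)(4\nu+1+\tau).$$

Conversely, take any solution. Let $A$ be the set of vertices $v$ such that a route is used in period $2v$, and let $\eta$ be the number of edges not covered by $A$. Every point of a patch is visited at least twice. If it is visited only twice, one visit is in period $2u$ or $2v$, so its edge is covered. A route through $j\ge1$ distinct points has length at least $1+(j-1)d$. The solution therefore costs at least

$$(1-d)(\nu+1+|A|)+dk^2(3\nu+\eta)\ \ge\ (1-d)(4\nu+1+|A|+\eta).$$

The set $A$ extends to a cover of size at most $|A|+\eta$. Since $4\nu+1+\tau\le10\tau$, a solution of cost at most $(1+\varepsilon)z^*$ yields a cover of size at most $(1+10\varepsilon+O(1/\nu))\tau$. □

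## 6. Conclusions

With planar or minor-free distances and bounded autonomy, the standard single-vehicle IRP under the ML policy admits an efficient approximation scheme. The scheme applies to any horizon and respects all capacities exactly. Under the OU policy, the same accuracy is possible in pseudopolynomial time for a fixed horizon, or with a small violation for any horizon. Without a bound on the autonomy, neither policy admits an approximation scheme in the plane unless P = NP.

The exponents in our running times are large, and we do not propose SAIR as a replacement for existing heuristics. Lemma 2 may be useful in practice on its own, because it lets any solver for short horizons be applied to long ones by matching a single number at each cut. Our results do not cover fleets of several vehicles or customers that need no delivery.
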